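# On the worst-case column selection in compressed encryption with partial Hadamard sensing matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu's analysis of keystream recovery in compressed encryption depends on the minimum eigenvalue of the Gram matrix left after an adversary removes columns from a partial Hadamard matrix. That analysis covers random removal and leaves open what a structured choice can achieve. We answer this question asymptotically, with the sharp leading constant. Draw $M=\lfloor N^{1-\varepsilon}\rfloor$ rows uniformly from the $N\times N$ m-sequence (equivalently, Walsh) Hadamard matrix, put $\Gamma=\varepsilon^{-1}\log_2(1/\varepsilon)$, and let first $N\to\infty$ and then $\varepsilon\to0$. For fixed $x>0$, with high probability, every removal of $xN/\Gamma$ columns leaves a minimum eigenvalue of at least $(1-x-o(1))N$. A selection along subspaces attains this value for $x\le1/2$, and for all $x\le1$ along the sequence $\varepsilon=j2^{-j}$. In these ranges the best selection lowers the eigenvalue by $(1+o(1))\Gamma$ per column, compared with $1+o(1)$ for a random selection. The proof combines an entropy inequality for random rows with random Riesz products and a variational argument.

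**Keywords:** Compressed encryption, Erasure-robust frames, Hadamard matrices, Minimum eigenvalue, Relative entropy, Uncertainty principle

## 1 Introduction

Compressed sensing (CS) [1] acquires a sparse signal through a small number of linear measurements. If the measurement matrix is secret, the same operation can serve as a lightweight cipher [2]. Yu [3] proposed such a cipher, in which a secret sign sequence is placed between two public transforms and $M$ of the $N$ outputs are kept.

To assess chosen plaintext attacks, Yu studied successive approximate maximum-likelihood detection (SAMD). This procedure estimates the keystream in segments and treats the undetected bits as interference. Its success probability is bounded in terms of the minimum eigenvalue of the interference covariance, and the adversary influences that eigenvalue by choosing the order of detection. Theorem 4 of [3] bounds it for a random order. Whether a better order can be built from the structure of the public matrix is left open in Section 5.3 of [3].

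This paper constructs such an order and proves a matching lower bound for all orders. For $M=\lfloor N^{1-\varepsilon}\rfloor$ random rows, with $N\to\infty$ and then $\varepsilon\to0$, the optimal loss per detected bit is

$$(1+o(1))\,\frac{\log_2(1/\varepsilon)}{\varepsilon}.$$

This holds when the total loss is any fixed fraction, up to one half, of the initial eigenvalue. Along $\varepsilon=j2^{-j}$ it holds until the eigenvalue vanishes.

Section 2 fixes notation and discusses earlier work, and Section 3 formulates the selection problem. The lower bounds appear in Section 4 and the matching selection in Section 5. Section 6 evaluates the bounds, and Section 7 lists what remains open. The longer proofs are in the Appendices.

## 2 Background

### 2.1 Notations

Matrices and vectors are in boldface, and vectors carry the usual $l_p$-norms. For a function on a finite set, $\mathbb E$ and $\Pr$ refer to the uniform measure, and $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. We write $y_+=\max(y,0)$.

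A *density* is a function $\nu\ge0$ with $\mathbb E\nu=1$. Relative entropy is $D(\nu\|q)=\mathbb E[\nu\ln(\nu/q)]$, and $D(\nu)=D(\nu\|1)$. For $|a|\le1$, let

$$\varphi(a)=\tfrac12\big[(1+a)\ln(1+a)+(1-a)\ln(1-a)\big].$$

Then $a^2/2\le\varphi(a)\le a^2$ and $\varphi(\pm1)=\ln2$.

*With high probability* (w.h.p.) means with probability tending to one over the choice of rows, as $N\to\infty$ with $\varepsilon$ and the other named constants fixed.

### 2.2 Prior works

Adversarial column removal is the subject of the numerically erasure-robust frames of Fickus and Mixon [4]. Their examples that tolerate a constant erasure rate include Gaussian frames and harmonic frames with $N\approx M^2$.

For random rows and fixed $\varepsilon$, Bourgain's $\Lambda(p)$ theorem [5] and Hölder's inequality show that some positive fraction of the columns can be removed safely. Talagrand [6] and Guédon et al. [7] compared the $L_1$- and $L_2$-norms on proportional subsets of bounded orthonormal systems. Subspaces are the known obstruction for the Walsh system. This observation of Bourgain is presented in [7], and Błasiok et al. [8] developed it by a second moment argument. Our construction uses the same idea.

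Recently, Burstein, Iosevich, and Krause used entropic descent to obtain restricted isometry bounds that reach the order of the Walsh obstruction [9], and online compression to study proportional subsets [10]. Lemma 1 below is an argument of this type, arranged to retain its constant. Related ideas occur in entropy proofs of Chang's inequality [11, 12].

The estimates in [5–10] concern orders of magnitude. We know of no earlier result that identifies the leading constant in the present problem.

### 2.3 Summary of contributions

For the random rows described above, Theorem 1 gives a lower bound for every Hadamard matrix and every selection. For the matrix of [3], it overestimates the loss by an asymptotic factor of $2\ln2$. Theorem 2, the main result, removes that factor. Theorem 3 supplies the matching selection.

The new step is an $l_1$-inequality for the Walsh coefficients of a truncated exponential, applied at a minimizer of a variational problem. It draws on random sampling of the spectrum [13, 14], the random-cluster expansion [15], and the sorted $l_1$ penalty [16].

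## 3 Mathematical model

### 3.1 The selection problem

Let $\mathbf U_1$ be an $N\times N$ Hadamard matrix. Unless stated otherwise, $0<\varepsilon<1$ is fixed, $M=\lfloor N^{1-\varepsilon}\rfloor$, and $\Omega$ is a uniformly random set of $M$ row indices. The operator $\mathbf R_\Omega$ keeps these rows.

For the chosen plaintext analyzed in [3], the ciphertext is $\mathbf R_\Omega\mathbf U_1\mathbf s+\mathbf n$. Here $\mathbf s\in\{-1,+1\}^N$ is a uniform keystream, and $\mathbf n$ is Gaussian noise with covariance $\sigma^2\mathbf I$. Once the bits in a set $\Theta$ have been subtracted, the bits in its complement $\Delta$ contribute the covariance

$$\mathbf K(\Theta)=\mathbf R_\Omega\mathbf U_1\mathbf R_\Delta^T\mathbf R_\Delta\mathbf U_1^T\mathbf R_\Omega^T.\tag{1}$$

The SAMD detects $J$ bits at a time. Let $\mathbf K_i$ be the matrix (1) after $i$ segments. Under a Gaussian model of the interference, Theorem 3 of [3] bounds the success probability by

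$$P_{\rm UB}=\prod_{i=1}^{\lceil N/J\rceil}\left(1-Q\left(\sqrt{\frac{M}{\lambda_{\min}(\mathbf K_i)+\sigma^2}}\right)\right),\tag{2}$$

where $Q$ is the standard Gaussian tail function.

**Definition 1** *For $0<\delta<1$, the worst-case normalized eigenvalue is*

$$\Lambda(\delta)=\frac1N\min_{|\Theta|\le\delta N}\lambda_{\min}(\mathbf K(\Theta)).\tag{3}$$

The minimizing set may depend on $\Omega$. For comparison, Theorem 4 of [3] gives $\lambda_{\min}(\mathbf K(\Theta))\ge(1-\delta-o(1))N$ for a random set of size $\lfloor\delta N\rfloor$. By the trace, this is the largest possible value to leading order.

### 3.2 Rows as functions

Regard row $\omega$ of $\mathbf U_1$ as a function $\chi_\omega$ on the columns, and put $\widehat g(\omega)=\mathbb E[g\chi_\omega]$. Let $V_\Omega$ be the space of functions $f=\sum_{\omega\in\Omega}c_\omega\chi_\omega$. Since $\mathbf c^T\mathbf K(\Theta)\mathbf c=N\,\mathbb E[f^21_\Delta]$,

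$$1-\Lambda(\delta)=\max\big\{\mathbb E[f^21_\Theta]:\ f\in V_\Omega,\ \|f\|_2=1,\ |\Theta|\le\delta N\big\}.\tag{4}$$

A lower bound on $\Lambda$ is therefore an uncertainty principle for $V_\Omega$.

The matrix $\mathbf H$ of [3] has order $N=2^n$ and is built from an m-sequence $\mathrm{Tr}(\beta\alpha^i)$, with $\alpha$ primitive in $\mathbb F_{2^n}$ and $\beta\ne0$. For $i\ge1$, label row $i$ by $\beta\alpha^{i-1}$ and column $i$ by $\alpha^{i-1}$. Label row and column $0$ by zero. The entries become $(-1)^{\mathrm{Tr}(\omega t)}$. After choosing dual bases, we may write $\chi_\omega(t)=(-1)^{\omega\cdot t}$ with $\omega,t\in\mathbb F_2^n$.

## 4 Security analysis

### 4.1 Arbitrary Hadamard matrices

**Theorem 1** *Fix $\varepsilon,\delta\in(0,1)$ and $\eta>0$. For any sequence of Hadamard matrices $\mathbf U_1$ of increasing order, w.h.p.*

$$\Lambda(\delta)\ge1-\frac{2\delta}{\varepsilon}\ln\left(1+\frac2\delta\right)-\eta.\tag{5}$$

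*Proof* The argument is given in the Appendices. □

From now on, let $\Gamma=\varepsilon^{-1}\log_2(1/\varepsilon)$. At $\delta=x/\Gamma$, the loss term in (5) tends to $(2\ln2)x$ as $\varepsilon\to0$.

### 4.2 The m-sequence matrix

**Theorem 2** *Let $\mathbf U_1=\mathbf H$. Fix $0<\varepsilon<1/e$, $\delta\in(0,1)$, and $\eta>0$. Then w.h.p.*

$$\Lambda(\delta)\ge1-\frac{\delta}{\varepsilon\ln2}\cdot\frac{\ln^2\!\big(9\ln(e/\varepsilon)/\delta\big)}{\ln(1/\varepsilon)-1}-\eta.\tag{6}$$

*Proof* The argument is given in the Appendices. □

At $\delta=x/\Gamma$, the loss term in (6) tends to $x$.

**Remark 1** The extra factor in Theorem 1 comes from small Walsh coefficients. A coefficient $a$ costs about $a^2/2$ in entropy when it is small, but $a^2\ln2$ when $|a|=1$. The entropy inequality alone therefore leaves room for many small coefficients to outperform a subspace. Theorem 2 excludes this on the scale $\delta=x/\Gamma$.

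## 5 Optimal selection for the adversary

### 5.1 Selection along subspaces

**Theorem 3** *Let $\mathbf U_1=\mathbf H$ and fix $\varepsilon\in(0,1)$. Let $d$ and $r$ be the largest integers satisfying $2^d\varepsilon<d+1$ and $r\varepsilon<d+2$, respectively. W.h.p. there is an ordering of the columns, computable from $\Omega$ in time $N^{O(d)}$, whose initial segments $\Theta$ satisfy*

$$\begin{aligned}\lambda_{\min}(\mathbf K(\Theta))&\le N-r|\Theta|&&\text{if }|\Theta|\le2^{-d-1}N,\\ \lambda_{\min}(\mathbf K(\Theta))&\le N-2^d|\Theta|&&\text{if }|\Theta|\le2^{-d}N.\end{aligned}\tag{7}$$

*In particular, removing $2^{-d}N$ columns makes the covariance singular.*

*Proof* The argument is given in the Appendices. □

**Corollary 1** *Let $\mathbf U_1=\mathbf H$ and fix $x,\eta>0$. For every sufficiently small fixed $\varepsilon$, the following hold w.h.p.*

1. *$\Lambda(x/\Gamma)\ge1-x-\eta$.*
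2. *If $x\le1/2$, then $|\Lambda(x/\Gamma)-(1-x)|\le\eta$.*
3. *If $\varepsilon=j2^{-j}$ for an integer $j\ge2$, then $|\Lambda(x/\Gamma)-(1-x)_+|\le\eta$.*
4. *If $x>2$, then $\Lambda(x/\Gamma)=0$.*

*Proof* Part 1 follows from (6). The definitions give $2^d\le r<2^{d+1}$. As $\varepsilon\to0$, they also give $d\sim\log_2(1/\varepsilon)$ and $r\sim\Gamma$. The first line of (7) yields

$$1-\Lambda(x/\Gamma)\ge\min(xr/\Gamma,\,1/2)-r/N,$$

which proves Part 2. If $\varepsilon=j2^{-j}$, then $d=j$ and $2^d\sim\Gamma$, so the second line proves Part 3. Part 4 follows from $2^{-d}<2/r$. □

**Remark 2** For each $\eta>0$ and sufficiently small fixed $\varepsilon$, it follows that w.h.p.

$$\|f\|_2\le(1+\eta)\sqrt\Gamma\,\|f\|_1\qquad\text{for all }f\in V_\Omega.$$

To see this, apply Part 1 with a small $x$ and accuracy $x^2$. For a unit $f$, the largest $\lfloor xN/\Gamma\rfloor$ values of $|f|$ carry energy at most $x+x^2$. All other values then satisfy $f^2\le(1+2x)\Gamma$ for large $N$. Hence $1-x-x^2\le\sqrt{(1+2x)\Gamma}\,\|f\|_1$. Along $\varepsilon=j2^{-j}$ the constant is asymptotically attained by the function $f_0$ in the proof of Theorem 3.

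When there are very few rows, the singularity threshold can be found exactly from known results.

**Proposition 1** *There is an absolute constant $c>0$ such that, if $\mathbf U_1=\mathbf H$ and $2\le M\le N^c$, then w.h.p. the smallest $\Theta$ with singular $\mathbf K(\Theta)$ has exactly $N/2$ elements.*

*Proof* The argument is given in the Appendices. □

### 5.2 Consequence for the SAMD bound

Write $P_{\rm UB}=2^{-\mathcal EN/J}$, and suppose $J=o(N)$. For a random order, Theorem 4 of [3] gives $\mathcal E=1-o(1)$. Let $\mathcal E^*$ be the minimum of $\mathcal E$ over all orders.

**Corollary 2** *Let $\mathbf U_1=\mathbf H$, $J=o(N)$, and $0<\sigma^2=o(M)$. For each $\eta\in(0,1)$ and every sufficiently small fixed $\varepsilon$, w.h.p.*

$$1-\eta\le\Gamma\mathcal E^*\le2+\eta.$$

*If $\varepsilon=j2^{-j}$, the upper bound improves to $1+\eta$.*

*Proof* Every factor of (2) lies in $[1/2,1]$. By Corollary 1, every order has $\lambda_{\min}(\mathbf K_i)\ge\eta N/4$ whenever $iJ\le(1-\eta/2)N/\Gamma$. The corresponding factors equal $1/2+o(1)$, which gives the lower bound. For the order of Theorem 3, every factor with $iJ\ge2^{-d}N$ equals $1-Q(\sqrt M/\sigma)=1-o(1)$. Thus $\mathcal E^*\le2^{-d}+o(1)$. □

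**Remark 3** Corollary 2 measures what the bound (2) can certify against an optimized order. It does not yield keystream recovery. For this plaintext the noiseless ciphertext takes at most $(N+1)^M$ values, so every estimator of $\mathbf s$ succeeds with probability at most $(N+1)^M2^{-N}$.

## 6 Numerical results

Table 1 evaluates Theorems 1 and 3. Its entries come from the formulas in the limit $N\to\infty$, and no simulation is involved.

**Table 1** Fractions of removed columns

| $\varepsilon$ | Leaves $\lambda_{\min}$ of order $N$ for every selection | Suffices for singularity when $\mathbf U_1=\mathbf H$ |
|---|---|---|
| 0.70 | 0.120 | $1/4$ |
| 0.45 | 0.064 | $1/8$ |
| 0.30 | 0.037 | $1/16$ |
| 0.10 | 0.009 | $1/64$ |

A random selection leaves $\lambda_{\min}$ of order $N$ at every fixed fraction below one. The convergence in (6) is slow, so Theorem 1 is the better numerical bound at these values of $\varepsilon$. Theorem 2 serves to identify the leading constant.

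## 7 Conclusions

For random rows of the m-sequence Hadamard matrix, in the limit $N\to\infty$ followed by $\varepsilon\to0$, selection along subspaces is optimal to leading order until the minimum eigenvalue is halved. Along $\varepsilon=j2^{-j}$, it remains optimal until the eigenvalue vanishes.

Two questions remain. For general $\varepsilon$, our bounds need not match when $1/2<x\le2$, because subspace sizes are powers of two. We have also not treated $\varepsilon$ decreasing with $N$ at a prescribed rate, as happens when $M$ is proportional to $N$.

## Appendices

Throughout, $N$ is sufficiently large. When $M=\lfloor N^{1-\varepsilon}\rfloor$, a fixed set of $s$ indices lies in $\Omega$ with probability at most $(M/N)^s\le N^{-\varepsilon s}$.

### Proof of Theorem 1

**Lemma 1** *Let $(\chi_\omega)$ be any $N$ orthonormal $\pm1$-valued functions on a finite set, and fix $k>1/\varepsilon$. There is $\gamma=\gamma(k,\varepsilon)>0$, with $\varepsilon-5\gamma\ge1/k$, such that w.h.p. every density with $\|\nu\|_2^2\le N^\gamma$ satisfies*

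$$\sum_{\omega\in\Omega}\varphi(\widehat\nu(\omega))\le kD(\nu)+N^{-\gamma}.\tag{8}$$

*Proof* For $0<\tau<1/2$, put $\rho=\sup_{0<a\le1}\varphi(a)/\varphi((1-\tau)a)$. Since $\varphi(a)/a^2$ extends to a positive continuous function on $[0,1]$, we have $\rho\to1$ as $\tau\to0$. Choose $\tau$ and $\gamma$ so that

$$\varepsilon':=\varepsilon-5\gamma\ge\frac{\rho}{(1-2\tau)k}.$$

*Levels.* Let $a_j=(1-\tau)^j$, and let $j_0=O(\ln N)$ be the first index with $a_{j_0}\le1/N$. For $1\le j\le j_0$, define

$$S_j=\{\omega\in\Omega:a_j<|\widehat\nu(\omega)|\le a_{j-1}\}.$$

Replace $S_j$ by the empty set if $|S_j|a_j^2<N^{-2\gamma}$, and then put $s_j=|S_j|$. Indices outside the remaining sets contribute at most $4j_0N^{-2\gamma}+1/N\le N^{-\gamma}$ to (8).

*Marking.* Let $\mathcal C$ be the compact convex set of densities $q$ with $\|q\|_2^2\le N^\gamma$. Start with $q=1$ and process the levels in increasing order. At level $j$, as long as some unmarked $\omega\in S_j$ has $|\widehat q(\omega)|\le\tau a_j$, mark it and form

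$$q'=\frac{q\,(1+za_j\chi_\omega)}{1+za_j\widehat q(\omega)},\qquad z=\operatorname{sign}\widehat\nu(\omega).$$

Then replace $q$ by the unique minimizer of $D(\cdot\|q')$ over $\mathcal C$.

By the Pythagorean inequality [17, Theorem 11.6.1], this minimizer $q''$ satisfies $D(p\|q'')\le D(p\|q')$ for every $p\in\mathcal C$. Taking $p=1$ shows that it is strictly positive. Taking $p=\nu$ shows that each mark decreases $D(\nu\|q)$ by at least

$$\mathbb E[\nu\ln(1+za_j\chi_\omega)]-\ln(1+\tau a_j^2)\ge\varphi(a_j)-\tau a_j^2\ge(1-2\tau)\varphi(a_j).$$

If level $j$ receives $m_j$ marks, it follows that

$$\sum_jm_j\varphi(a_j)\le\frac{D(\nu)}{1-2\tau}.\tag{9}$$

At the end of level $j$, its unmarked elements lie in $C_j=\{\omega:|\widehat q(\omega)|>\tau a_j\}$, where $\omega$ ranges over all $N$ indices. If $s_j>0$, Bessel's inequality gives

$$|C_j|\le N^\gamma(\tau a_j)^{-2}\le\tau^{-2}N^{3\gamma}s_j.$$

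*Counting.* Consider an initial run of levels containing $s\ge1$ elements, of which $m$ are marked. The level sizes and mark counts can be specified in at most $j_0^{2s}$ ways. The ordered marks and their signs can be specified in at most $(2N)^m$ ways. These data determine the sets $C_j$ without reference to $\nu$ or $\Omega$. By the size bound on $C_j$, there are then at most $(e\tau^{-2}N^{3\gamma})^s$ choices for the unmarked elements.

The probability that $\Omega$ contains any such configuration with $m\le\varepsilon's$ is therefore at most

$$\sum_{s\ge1}(s+1)\big(2ej_0^2\tau^{-2}N^{-2\gamma}\big)^s=o(1).$$

Thus w.h.p. $\sum_{i\le j}m_i\ge\varepsilon'\sum_{i\le j}s_i$ for every $\nu$ and every $j$. Since $\varphi(a_j)$ decreases in $j$, summation by parts and (9) give

$$\sum_js_j\varphi(a_{j-1})\le\frac\rho{\varepsilon'}\sum_jm_j\varphi(a_j)\le kD(\nu).\qquad\square$$

We now prove the theorem. By (4) and duality, it suffices to bound $\sum_{\omega\in\Omega}\widehat g(\omega)^2$ for unit functions $g$ supported on at most $\delta N$ columns. Put $u=\|g\|_1/\sqrt\delta\le1$. On pairs $(t,z)$ with $z=\pm1$, consider the orthonormal system $z\chi_\omega(t)$ and the density

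$$\nu(t,z)=2\delta^{-1/2}(zg(t))_++1-u.$$

Its coefficients are $\widehat g(\omega)/\sqrt\delta$, and $\|\nu\|_2^2=2/\delta+1-u^2$. Jensen's inequality gives $D(\nu)\le\ln(1+2/\delta)$. By Lemma 1,

$$\sum_{\omega\in\Omega}\widehat g(\omega)^2\le2k\delta\ln(1+2/\delta)+2N^{-\gamma}.$$

Taking $k$ close to $1/\varepsilon$ proves (5). □

### Proof of Theorem 2

Fix $k>1/\varepsilon>e$, take $\gamma$ from Lemma 1, and put

$$G=\ln N,\qquad L=\ln G.$$

Call a quantity *negligible* if it is $O(G^{-a})$ for every fixed $a$, uniformly over the functions considered. Constants may depend on $k$ and $\varepsilon$. We assume that (8) holds and that $0\notin\Omega$, both of which are true w.h.p.

Let $f\in V_\Omega$ with $\|f\|_2\le1$, let $y\ge0$, and put $p=\Pr(f\ge y)$. If $p\ge N^{-\gamma}$, apply (8) to $\nu=1_{\{f\ge y\}}/p$. This gives $y^2\le(\mathbb E[f\nu])^2\le2k\ln(1/p)+2N^{-\gamma}$. Hence in all cases

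$$\Pr(f\ge y)\le2e^{-y^2/(2k)}+N^{-\gamma}.\tag{10}$$

In particular, $\Pr(f>L/2)$ is negligible. Integrating (10) over $[0,L]$ against $2e^{2y}$ also shows that $\|\min(e^f,G)\|_2\le C_0$ for a constant $C_0$.

**Lemma 2** *W.h.p. the following holds for every $m\ge0$, every $b\in\{1,1/2,\dots,1/N\}$, and all signs $z_j$ and indices $\omega_j$, with repetitions allowed. For*

$$h=\min\Big\{G,\ \prod_{j=1}^m(1+bz_j\chi_{\omega_j})\Big\},$$

*there is $T\subseteq\Omega$ with $|T|\le k(m+1)$ and $\sum_{\omega\in\Omega\setminus T}\widehat h(\omega)^2\le N^{-\gamma}$.*

*Proof* Fix an integer $i\ge1$. At most $G^2N^{2\gamma}i$ indices satisfy $\widehat h(\omega)^2>N^{-2\gamma}/i$. The probability that $\Omega$ contains $i$ of them is at most $(eG^2N^{2\gamma-\varepsilon})^i$.

There are at most $2(2N)^{i/k}$ functions $h$ with $k(m+1)<i$. Since $1/k\le\varepsilon-5\gamma$, the union bound over these $h$ and all $i$ is at most $2\sum_{i\ge1}(2eG^2N^{-3\gamma})^i=o(1)$.

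Thus w.h.p. the $i$th largest value of $\widehat h^2$ on $\Omega$ is at most $N^{-2\gamma}/i$ whenever $i>k(m+1)$. These values sum to at most $N^{-2\gamma}\ln(eN)\le N^{-\gamma}$. □

Assume from now on that the conclusion of Lemma 2 holds as well. No further property of $\Omega$ is needed.

**Lemma 3** *Let $f=\sum_{\omega\in S}c_\omega\chi_\omega$, where $S\subseteq\Omega$ is the support of $\mathbf c$ and $\|\mathbf c\|_2\le1$. Put $w=\min(e^f,G)$ and $Z=\mathbb Ew$. If $Z\ge2$, then*

$$\sum_{\omega\in S}|\widehat w(\omega)|\le\frac{k}{\ln2}\,Z\|\mathbf c\|_1+\xi\sqrt{|S|},\tag{11}$$

*where $\xi$ is negligible.*

*Proof* Write $\preceq$ for an inequality that holds up to a negligible multiple of $\sqrt{|S|}$. Put $\ell=\|\mathbf c\|_1\le\sqrt N$ and $z_\omega=\operatorname{sign}c_\omega$. Let $B>1$ be a constant, chosen at the end in terms of $C_0$. Set

$$b=1\ \text{ if }\ell\le B^2,\qquad b=1/\lceil\ell/B\rceil\ \text{ if }\ell>B^2.$$

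In both cases $b\ell\le B^2$. In the second case, $b\le1/B$ and $b\ell\ge B/2$.

*A random product.* Take independent Poisson variables $P_\omega$ with means $|c_\omega|/b$, and write $\mathbb E_P$ for expectation over them. With $0^0=1$, define

$$m=\sum_{\omega\in S}P_\omega,\qquad\Pi=\prod_{\omega\in S}(1+bz_\omega\chi_\omega)^{P_\omega},\qquad h=\min(\Pi,G).$$

At every column, the Poisson generating function and its derivative give

$$\begin{aligned}&\mathbb E_P\Pi=e^f,&&\mathbb E_P\Pi^p\le C_pe^{pf}\quad(p\ge2),\\&\mathbb E_P[m\Pi]=e^f(\ell/b+f),\qquad&&\mathbb E_P[\Pi\ln\Pi]\le e^f\big(f+(1+b)b\ell/2\big).\end{aligned}\tag{12}$$

The moment bound uses $(1+u)^p\le1+pu+O_p(u^2)$ and $b\ell\le B^2$. The last bound uses $(1+u)\ln(1+u)\le u+(1+b)u^2/2$ for $|u|\le b$.

Let $\bar h=\mathbb E_Ph$, so that $0\le\bar h\le w$. Wherever $f\le L/2$,

$$w-\bar h=\mathbb E_P(\Pi-G)_+\le G^{1-p}\,\mathbb E_P\Pi^p\le C_pG^{1-p/2}$$

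for every fixed $p\ge2$. The other columns have negligible measure, and there $w-\bar h\le G$. Thus $\|w-\bar h\|_2$ is negligible.

Put $\mu=\mathbb Eh$ and $Z'=\mathbb E_P\mu$. We obtain $1\le Z'\le Z$ and

$$\sum_S|\widehat w|\preceq\mathbb E_P\sum_S|\widehat h|.\tag{13}$$

If $\mu<GN^{-\gamma}$, then $\|h\|_2^2\le G^2N^{-\gamma}$, so $\sum_S|\widehat h|\preceq0$. Otherwise $\nu=h/\mu$ has $\|\nu\|_2^2\le G/\mu\le N^\gamma$, and (8) applies to it.

*Case 1: $\ell\le B^2$.* Here $b=1$. Unless $h$ vanishes identically, $\nu$ is the uniform density on an affine subspace. Let $\kappa$ be its codimension, and put $\kappa=0$ if $h=0$. All coefficients of $\nu$ lie in $\{0,\pm1\}$, and $D(\nu)=\kappa\ln2$. Therefore (8) gives $\sum_S|\widehat h|\preceq k\mu\kappa$.

We also have $\mu2^\kappa\le2^m$ and $\mathbb E_P2^m=e^\ell$. Jensen's inequality with weights $\mu/Z'$ yields

$$\mathbb E_P[\mu\kappa]\le Z'\log_2\frac{\mathbb E_P[\mu2^\kappa]}{Z'}\le\frac{Z\ell}{\ln2}.$$

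Together with (13), this proves (11).

*Case 2: $\ell>B^2$.* Take $T$ from Lemma 2. Apply the Cauchy–Schwarz inequality separately on $S\cap T$ and $S\setminus T$, using (8) on the first set. This gives

$$\sum_S|\widehat h|\preceq\sqrt{k(m+1)}\;\mu\sqrt{2kD(\nu)}.$$

A second application gives

$$\mathbb E_P\sum_S|\widehat h|\preceq k\sqrt{2\,\mathbb E_P[(m+1)\mu]\;\mathbb E_P[\mu D(\nu)]}.\tag{14}$$

By (12) and $|f|\le\ell$,

$$\mathbb E_P[mh]\le\min\{\mathbb E_P[m\Pi],\,G\ell/b\}\le w(1+b)\ell/b.$$

Since $\ell\ge1$, it follows that $\mathbb E_P[(m+1)\mu]\le Z(1+2b)\ell/b$.

Next, $h\ln h\le\min(\Pi\ln\Pi,\,GL)$. Use (12) where $f\le L$, and the bound $GL$ elsewhere. At every column this gives

$$\mathbb E_P[h\ln h]\le w\big(f_++(1+b)b\ell/2\big).$$

Now $\mu D(\nu)=\mathbb E[h\ln h]-\mu\ln\mu$, while $\mathbb E_P[\mu\ln\mu]\ge Z'\ln Z'\ge0$ and $\mathbb E[wf_+]\le C_0$. Hence

$$\mathbb E_P[\mu D(\nu)]\le C_0+Z(1+b)\frac{b\ell}2\le Z\,\frac{b\ell}2\Big(1+b+\frac{4C_0}B\Big).$$

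The right side of (14) is thus at most

$$kZ\ell\sqrt{(1+2/B)\big(1+(1+4C_0)/B\big)}.$$

Choose $B$ so large that the square root is at most $1/\ln2$. □

At a suitable extremal function, the two sides of (11) compare the derivative of a constraint with that of an objective. This converts (11) into a bound in terms of the $l_2$-norm.

**Lemma 4** *Fix $\theta>0$ with $k\theta^2<(\ln2)(\ln k-1)$, and put $Z_0=1+\ln k$. Every $f\in V_\Omega$ with $\|f\|_2=1$ satisfies*

$$\mathbb E\min(e^{\theta f},G)\le Z_0.$$

*Proof* Define $\Psi(y)=e^y$ for $y\le L$ and $\Psi(y)=G(1+y-L)$ for $y>L$. This function is convex and continuously differentiable, with $\Psi'(y)=\min(e^y,G)\le\Psi(y)$.

If the claim fails, the closed set

$$\Big\{\mathbf c\in\mathbb R^\Omega:\ \mathbb E\Psi\Big(\sum_\omega c_\omega\chi_\omega\Big)\ge Z_0\Big\}$$

contains a vector of norm $\theta$. Over this set, minimize the continuous coercive function

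$$F(\mathbf c)=\frac12\|\mathbf c\|_2^2+\frac1G\sum_{i=1}^M\frac{c_i^*}{\sqrt i},$$

where $c_1^*\ge c_2^*\ge\cdots$ are the magnitudes of the entries. The second term is at most $G^{-1}\sqrt{\ln(eN)}\,\|\mathbf c\|_2=o(1)\|\mathbf c\|_2$. A minimizer $\mathbf c$ is therefore nonzero and satisfies

$$\|\mathbf c\|_2^2\le\theta^2+o(1)\le(\ln k)/k<1.$$

Define $f,S,w,Z$ for this minimizer as in Lemma 3. The constraint holds with equality, since otherwise $\mathbf c$ could be scaled down. Moreover, $G\,\mathbb E(f-L)_+\le G\sqrt{\Pr(f>L)}$ is negligible. Hence $Z=Z_0-o(1)\ge2$.

*An upper bound on $\mathbb E[wf]$.* Let $\mathbf z$ be the sign vector of $\mathbf c$, equal to zero outside $S$, and consider $(1+u)\mathbf c+v\mathbf z$. Near $(u,v)=(0,0)$, the support, signs, and order of magnitudes do not change. Thus $F$ is smooth in $(u,v)$, and at the origin

$$0<F_u\le\theta^2+o(1),\qquad F_v\ge\|\mathbf c\|_1+G^{-1}\sqrt{|S|}.$$

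The corresponding derivatives of the constraint are $\mathbb E[wf]$ and $\sum_Sz_\omega\widehat w(\omega)$. By convexity, the first is at least $Z_0-1>0$. The Lagrange multiplier rule therefore applies. Together with (11) and $\xi\le1/G$, it gives

$$\frac{\mathbb E[wf]}{F_u}=\frac{\sum_Sz_\omega\widehat w(\omega)}{F_v}\le\frac{kZ}{\ln2}.$$

Consequently,

$$\frac{\mathbb E[wf]}Z\le\frac{k\theta^2}{\ln2}+o(1).\tag{15}$$

*A lower bound on $\mathbb E[wf]$.* Put $y_0=\ln k<L$. For every real $y$,

$$y\Psi'(y)\ge y+y_0\big(\Psi'(y)-1-y\big)-ky^2/y_0.\tag{16}$$

For $y\le y_0$, this follows from $y(e^y-1)\ge0$ and $e^y-1-y\le ky^2/y_0^2$. The latter holds because $(e^y-1-y)/y^2$ is increasing. For $y>y_0$, it follows from $(y-y_0)(\Psi'(y)-1)+y_0y\ge0$.

Since $0\notin\Omega$, we have $\mathbb Ef=0$. Averaging (16) and using $\mathbb Ef^2\le y_0/k$ gives

$$\mathbb E[wf]\ge y_0(Z-1)-1=y_0Z-Z_0.$$

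Thus $\mathbb E[wf]/Z\ge\ln k-1-o(1)$, which contradicts (15) and the choice of $\theta$. □

To finish, take a unit $f\in V_\Omega$ and a set $\Theta$ with $|\Theta|\le\delta N$. Put $Y=\min(\theta|f|,L)$. Lemma 4, applied to $f$ and $-f$, gives $\Pr(Y\ge y)\le2Z_0e^{-y}$. With $y_1=\ln(2Z_0/\delta)$,

$$\mathbb E[Y^21_\Theta]\le\int_0^\infty2y\min(\delta,2Z_0e^{-y})\,dy=\delta(y_1^2+2y_1+2)\le\delta\ln^2(9Z_0/\delta).$$

The set where $\theta|f|>L$ has measure at most $\theta^2/L^2=o(1)$. By Theorem 1, applied with a sufficiently small fixed fraction, w.h.p. it carries energy at most $\eta/2$ for every such $f$. Therefore

$$\mathbb E[f^21_\Theta]\le\delta\theta^{-2}\ln^2(9Z_0/\delta)+\eta/2.$$

Choose $k$ close enough to $1/\varepsilon$, and $\theta^2$ close enough to $(\ln2)(\ln k-1)/k$. Then (4) gives (6). □

### Proof of Theorem 3

Since $2^d\le r<2^{d+1}$, we can fix an $r$-element set $S\subset\mathbb F_2^{d+1}$ that contains a hyperplane $S_0$. We first show that w.h.p. some injective affine map $A:\mathbb F_2^{d+1}\to\mathbb F_2^n$ has $A(S)\subseteq\Omega$.

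Let $\Omega'$ contain each index independently with probability $p=M/(2N)$. It can be coupled with $\Omega$ so that $\Omega'\subseteq\Omega$ w.h.p. Let $X$ count the injective affine maps with $A(S)\subseteq\Omega'$. Its mean is $(1-o(1))N^{d+2}p^r$.

Only pairs $A,A'$ whose images of $S$ intersect contribute to the variance. If the intersection has affine dimension $j$, it has at most $r_j=\min(2^j,r)$ points. Given $A$, there are $O(N^{d+1-j})$ such maps $A'$, because $j+1$ affinely independent points of $S$ must be sent into $A(S)$. The variance divided by the squared mean is therefore

$$O\Big(\sum_{j=0}^{d+1}N^{-j-1}p^{-r_j}\Big)=O\Big(\sum_{j=0}^{d+1}N^{\varepsilon r_j-j-1}\Big).$$

For $j\le d$, the exponent is negative because $2^j/(j+1)$ is nondecreasing and $2^d\varepsilon<d+1$. For $j=d+1$, it is negative by the definition of $r$. Chebyshev's inequality gives $X>0$ w.h.p. A suitable map can be found by testing all $N^{d+2}$ affine maps.

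Let $W_0\subset W_1$ be the direction spaces of $A(S_0)$ and $A(\mathbb F_2^{d+1})$. List the columns in $W_1^\perp$ first, then the rest of $W_0^\perp$, and then all others. The functions

$$f_1=r^{-1/2}\sum_{\omega\in A(S)}\chi_\omega,\qquad f_0=2^{-d/2}\sum_{\omega\in A(S_0)}\chi_\omega$$

are unit elements of $V_\Omega$. We have $f_1^2=r$ on $W_1^\perp$, which has $2^{-d-1}N$ elements. Likewise $f_0^2=2^d$ on $W_0^\perp$, which has $2^{-d}N$ elements. The Rayleigh quotients of their coefficient vectors give (7). □

### Proof of Proposition 1

We use two published results. First, there is an absolute integer $k_0\ge2$ such that every $k_0$-wise independent family of uniform signs assigns each halfspace a probability within $1/16$ of its probability under full independence [18]. Second, a sum of $m$ independent uniform signs with nonzero real weights vanishes with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}$ [19]. This is at most $3/8$ for $m\ge3$.

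Fix $0<c<1/k_0$. Some nonempty set of at most $k_0$ elements of $\Omega$ sums to zero with probability $O(M^{k_0}/N)=o(1)$. Otherwise the functions $\chi_\omega$, $\omega\in\Omega$, are $k_0$-wise independent.

If $f\in V_\Omega$ has at least three nonzero coefficients, applying the first result to $\{f>0\}$ and $\{f<0\}$ gives $\Pr(f=0)\le3/8+2/16=1/2$. With one or two nonzero coefficients, pairwise independence gives the same bound. Thus every nonzero $f\in V_\Omega$ is nonzero on at least $N/2$ columns, and the sum of two rows attains this number. Finally, $\mathbf K(\Theta)$ is singular exactly when $\Theta$ contains the support of a nonzero element of $V_\Omega$. □
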